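# The Size of Mixed-Integer Programming Models for Loads That Share a Piecewise Linear Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $n$ loads charged according to the same piecewise linear cost, which has $S$ segments and may be non-convex and discontinuous. The textbook mixed-integer programming models have size of order $nS$. We construct a model with an equivalent linear programming (LP) relaxation, $n\lceil\log_2(S+1)\rceil$ binary variables, and size $O(n\log S+S\log^2S)$. When $n\ge S\log S$, this order is optimal among mixed-binary models, for every cost with $S$ maximal segments.

We also show where the saving ends. If the costs enter only through the objective, a model needs $\Omega(nS)$ inequalities to give the convex envelope under load-specific fixed charges, or to be locally ideal while encoding each load's segment by a common binary code. Finally, for an arc with $K$ commodities and $B$-bit integer demands, we replace the disaggregated model, of size $\Theta(KS)$, by one of size $O(B(K\log S+S\log^2S))$ with the same LP bound.

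**Key words:** piecewise linear, integer programming, convex envelope, extended formulation, lower bound

## 1 Introduction

Freight tariffs, modular transmission equipment and plant capacity options all lead to non-convex piecewise linear costs [2][9][11][14]. Croxton, Gendron and Magnanti [8] compared the incremental, multiple choice and convex combination models of such costs. They proved that each LP relaxation gives the lower convex envelope, and that solutions translate between the three relaxations at equal cost. All three models treat one load at a time, so $n$ loads with $S$ segments require on the order of $nS$ variables, even when one tariff applies to every load. This paper asks how small a model with an equivalent relaxation can be in that case. For $n\ge S\log S$, the answer for mixed-binary models is $\Theta(n\log S)$.

Earlier reductions in size concern a single function. Logarithmic models [15][22][23] use about $\log S$ integer variables per load, but keep a continuous variable for each breakpoint. Logarithmic total size is known for special shapes, such as regular polygons [6] and the interpolated parabola [4]. The envelope of an arbitrary function has a linear description with $O(S^{2/3})$ inequalities [19], while a generic convex function requires $\Omega(\sqrt S)$ [10]. Hence any method that obtains the envelope load by load needs size $\Omega(n\sqrt S)$ for some costs. We get below this barrier by modeling the loads jointly. To our knowledge, no earlier model does so for an arbitrary shared cost.

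Our construction uses the relaxed comparator networks of Goemans [13]. Kaibel and Pashkovich [16] used such networks to reduce the description of a symmetric polytope to that of its sorted points. Sorting alone does not suffice here, because sorted loads still interact with the breakpoints through about $nS$ inequalities. We remove these by a recursion on binary digits, and we tie the result to the integer variables through a single inequality. Savings from evaluating many copies of one function are familiar in circuit complexity, notably from the work of Uhlig [21].

We follow the notation of [8]. The cost $g$ has real breakpoints $0=b^0<\dots<b^S$, with $S\ge2$. Segment $s$ has slope $c^s$, intercept $f^s$ and length $\Delta^s=b^s-b^{s-1}$. We assume that $g(0)=0\le f^1$ and that, at a positive breakpoint, $g$ equals its smallest one-sided limit. The segments are *maximal* if no two consecutive ones lie on the same line. The problem is to minimize

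$$G(x)=\sum_{j=1}^n g(x_j) \tag{1}$$

over a polyhedron contained in $[0,b^S]^n$.

A *model* of $G$ is a mixed-integer linear system in $x$ and auxiliary variables, together with a linear objective. Its minimum for fixed $x$ must be $G(x)$ if $x\in[0,b^S]^n$, and it must be infeasible otherwise. It is *mixed-binary* if all its integer variables are binary. Its *size* is the number of variables and constraints, including bounds. Logarithms are to base 2, $t^+=\max\{t,0\}$, and all implied constants are absolute.

Section 2 presents the models. Section 3 proves that the new model is equivalent to the textbook ones, and applies the same construction to multicommodity flows, where no shared tariff is needed. Section 4 gives lower bounds.

## 2 Models for a Shared Piecewise Linear Cost

### 2.1 Incremental Model

For one load, the incremental model has segment loads $x^s$ and binary variables $y^s$, with $\Delta^sy^{s+1}\le x^s\le\Delta^sy^s$ and $y^{S+1}=0$. Put $m=2S$, $\eta^{2s-1}=y^s$ and $\eta^{2s}=x^s/\Delta^s$. The LP relaxation becomes the simplex

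$$C=\{\eta\in\mathbb R^m:\ 1\ge\eta^1\ge\dots\ge\eta^m\ge0\}. \tag{2}$$

The load is $a\cdot\eta$, where $a^{2s-1}=0$ and $a^{2s}=\Delta^s$. The cost is $e\cdot\eta$, where $e^{2s-1}$ is the signed jump of $g$ at $b^{s-1}$ and $e^{2s}=c^s\Delta^s$.

For $0\le\tau\le m$, define $\eta(\tau)$ by $\eta^i(\tau)=\min\{1,(\tau-i+1)^+\}$. The integer solutions are $\eta(0)$, which we assign to segment 0, and the points $\eta(\tau)$ with $2s-1\le\tau\le2s$, which belong to segment $s$. They include the extreme points $\eta(0),\eta(1),\dots,\eta(m)$ of $C$.

With $n$ loads, the objective is $e\cdot W$, where $W=\sum_j\eta_j$. Let $X$ be the set of pairs $(x,W)$ that arise from integer solutions $\eta_1,\dots,\eta_n$. The LP relaxation projects onto $\operatorname{conv}X$.

We call a mixed-integer linear system a *cost-independent model* if its integer solutions project onto $X$. With the objective $e\cdot W$, such a system models $G$ for every cost with the given breakpoints. The textbook models are cost-independent once we add equations that define $W$.

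### 2.2 Pooled Model

The pooled model keeps $W$ and omits the individual vectors $\eta_j$. For any nonnegative $a\in\mathbb R^m$, with partial sums $A^i=a^1+\dots+a^i$ and $A^0=0$, let $Z(a)$ be the set of pairs $(x,W)$ that satisfy

$$n\ge W^1\ge\dots\ge W^m\ge0,\qquad x\ge0,\qquad \sum_jx_j=a\cdot W, \tag{3}$$

$$\sum_{r\le i}a^rW^r\le\sum_j\min\{x_j,A^i\},\qquad i=1,\dots,m. \tag{4}$$

Now take $a$ as in Section 2.1, and let $\bar a^i=b^S-a^i\ge0$. The pooled model has objective $e\cdot W$ and the following constraints, in which $0\le\ell<\lceil\log(S+1)\rceil$:

$$(x,W)\in Z(a),\qquad (b^S\tau-x,\,W)\in Z(\bar a), \tag{5}$$

$$s_j=\sum_\ell2^\ell z_{j\ell},\qquad \tau_j=2s_j-u_j,\qquad 0\le u_j\le1,\qquad z_{j\ell}\in\{0,1\}, \tag{6}$$

$$w_{j\ell}\le(2S+1)z_{j\ell},\qquad w_{j\ell}\le2s_j+1-2u_j, \tag{7}$$

$$\sum_i iW^i\le\sum_j\sum_\ell2^\ell w_{j\ell}. \tag{8}$$

The variable $s_j$ is the segment of load $j$. Constraint (8) will force $x$ and $W$ to agree with these segments. In (5), we express the inequalities (4) by the linear system described next.

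### 2.3 Threshold System

Let $m\ge2$ be arbitrary. Subject to $x\ge0$ and $v^1\ge\dots\ge v^m\ge0$, we wish to express

$$t^r\le\sum_{j=1}^n\min\{x_j,v^r\},\qquad r=1,\dots,m, \tag{9}$$

where $x$, $v$ and $t$ may all be variables.

A comparator replaces two numbers by their maximum and their minimum. There are networks of $O(N\log N)$ comparators that sort $N$ numbers [1], and that merge two sorted lists of total length $N$ [3]. We sort in nonincreasing order. Following [13], we relax a comparator with inputs $p,q$ and outputs $p',q'$ to

$$p'+q'=p+q,\qquad p'\ge p,\qquad p'\ge q.$$

The exact run of a network satisfies these constraints. Suppose also that the network sorts a 0-1 vector $\chi$ with $\kappa$ ones. Then every relaxed run, with input $\xi$ and output $\xi'$, satisfies

$$\xi'_1+\dots+\xi'_\kappa\ge\chi\cdot\xi. \tag{10}$$

Indeed, if we run $\chi$ exactly alongside the relaxed run, no comparator decreases the inner product of the two vectors. We use (10) in two ways.

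**(a) Sorting.** Feed $x_1,\dots,x_N$ to a relaxed sorting network, and let $H(\kappa)$ be the sum of the last $N-\kappa$ outputs, for $0\le\kappa\le N$. The total is preserved, so $H(\kappa)$ is at most the sum of the $N-\kappa$ smallest inputs. The exact run gives equality for every $\kappa$.

**(b) Merging.** Let $P,Q,R$ be finite sequences of variables, indexed from 0. Feed the two lists of decrements $P(\alpha-1)-P(\alpha)$ and $Q(\beta-1)-Q(\beta)$ to a relaxed merging network, and require
$$R(\gamma)\le P(0)+Q(0)-(\xi'_1+\dots+\xi'_\gamma).$$
By (10), every solution satisfies $R(\alpha+\beta)\le P(\alpha)+Q(\beta)$ for all $\alpha,\beta$. Conversely, suppose that these inequalities hold and that $P$ and $Q$ are convex. Both lists are then sorted, so the $\gamma$ largest decrements consist of a prefix of each list. The exact run is therefore feasible.

We first define the threshold system for a block of $N$ loads. Let $L=\lceil\log(N+1)\rceil$. Each index in $\{0,\dots,2m-1\}$ is uniquely of the form $2r-1-\varepsilon$, with $1\le r\le m$ and $\varepsilon\in\{0,1\}$. Introduce variables $t^r_\ell$ for $0\le\ell<L$, and set

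$$V(2r-1-\varepsilon)=(1+\varepsilon)v^r+2\sum_{i>r}v^i,\qquad Q_\ell(2r-1-\varepsilon)=V(2r-1-\varepsilon)-t_\ell^r. \tag{11}$$

For $0\le\ell\le L$, introduce variables $P_\ell(\alpha)$, where $0\le\alpha\le\lfloor N/2^\ell\rfloor+2m-1$. With $H$ as in (a), the constraints are

$$P_0(\alpha+\beta)\le H(\alpha)+V(\beta), \tag{12}$$

$$2P_{\ell+1}(\gamma)\le P_\ell(\alpha)+Q_\ell(\beta)\qquad\text{whenever }\alpha+\beta=2\gamma,\ 0\le\ell<L, \tag{13}$$

$$P_L=V,\qquad t^r\le\sum_{\ell<L}2^\ell t_\ell^r. \tag{14}$$

We impose (12), and (13) for each $\ell$, through one merging network each, as in (b). For (13), we take $R(2\gamma)=2P_{\ell+1}(\gamma)$ and leave the other entries of $R$ free.

For $n$ loads, we form $\lceil n/(m\lceil\log m\rceil)\rceil$ blocks of at most $m\lceil\log m\rceil$ loads. Each block has its own copy of the system and of the vector $t$, and we bound $t^r$ by the sum of its copies.

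### 2.4 Disaggregated Model

In multicommodity problems, an arc carries flows $0\le x_k\le d_k$, for $k=1,\dots,K$, at cost $g(\sum_kx_k)$. The multiple choice model has objective $\sum_s(c^sx^s+f^sy^s)$ and constraints

$$\sum_kx_k=\sum_sx^s,\qquad b^{s-1}y^s\le x^s\le b^sy^s,\qquad\sum_sy^s\le1,\qquad x_k\ge0,\qquad y^s\in\{0,1\}. \tag{15}$$

The disaggregated model [9][11] strengthens its relaxation with $KS$ further variables:

$$x_k=\sum_sx_k^s,\qquad x^s=\sum_kx_k^s,\qquad0\le x_k^s\le d_ky^s. \tag{16}$$

## 3 Comparing the Models

The first result shows that pooling changes neither the integer solutions nor the LP relaxation, as far as loads and costs are concerned.

**Proposition 1** *The pooled model has $n\lceil\log(S+1)\rceil$ binary variables and size $O(n\log S+S\log^2S)$. Its integer solutions project onto $X$, and its LP relaxation projects onto $\operatorname{conv}X$.*

The proof requires two lemmas.

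**Lemma 2** *The threshold system has size $O(n\log m+m\log^2m)$. A point $(x,v,t)$ with $x\ge0$ and $v^1\ge\dots\ge v^m\ge0$ extends to a solution if and only if it satisfies (9).*

**Proof:**

1\. In a block, $N=O(m\log m)$ and $L=O(\log m)$. The sorting network and the $L+1$ merging networks have $O(N+mL)$ inputs in total, so the block has size $O(m\log^2m)$. Summing over the blocks gives the size bound. It suffices to prove the equivalence for one block.

2\. Consider a solution and fix $r$. Let $\kappa$ be the number of loads that exceed $v^r$, and write $\kappa=\sum_{\ell<L}2^\ell\varepsilon_\ell$ in binary. Put
$$\alpha_\ell=\lfloor\kappa/2^\ell\rfloor+2r-1,\qquad\beta_\ell=2r-1-\varepsilon_\ell.$$
Then $\alpha_\ell+\beta_\ell=2\alpha_{\ell+1}$, so (11) and (13) give
$$2P_{\ell+1}(\alpha_{\ell+1})\le P_\ell(\alpha_\ell)+V(2r-1)+\varepsilon_\ell v^r-t^r_\ell.$$
Multiply by $2^\ell$ and sum over $\ell<L$. Since $P_L(\alpha_L)=V(2r-1)$ and $P_0(\alpha_0)\le H(\kappa)+V(2r-1)$, we obtain
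$$2^LV(2r-1)\le H(\kappa)+2^LV(2r-1)+\kappa v^r-\sum_\ell2^\ell t_\ell^r.$$
By (14) and (a), $t^r\le H(\kappa)+\kappa v^r\le\sum_j\min\{x_j,v^r\}$.

3\. Conversely, suppose that (9) holds. For $\theta\ge0$, let $\mu(\theta)$ be the number of loads above $\theta$, and $\rho(\theta)$ the number of thresholds $v^r$ above $\theta$. Because the thresholds are ordered, $\rho(\theta)\ge r$ exactly when $\theta<v^r$. Let $\mu_\ell=\lfloor\mu/2^\ell\rfloor$ and $\delta_\ell=\mu_\ell-2\mu_{\ell+1}\in\{0,1\}$. Run the sorting network exactly, and set
$$t_\ell^r=\int_0^{v^r}\delta_\ell\,d\theta,\qquad P_\ell(\alpha)=\int_0^\infty(\mu_\ell+2\rho-\alpha)^+d\theta.$$
The exact run gives $H(\alpha)=\int_0^\infty(\mu-\alpha)^+d\theta$. For $\beta=2r-1-\varepsilon$, the number $2\rho-\beta$ is nonpositive when $\rho<r$, and otherwise equals $1+\varepsilon+2(\rho-r)\ge1$. Therefore (11) reads
$$V(\beta)=\int_0^\infty(2\rho-\beta)^+d\theta,\qquad Q_\ell(\beta)=\int_0^\infty(2\rho-\delta_\ell-\beta)^+d\theta.$$

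The inequality $(p+q)^+\le p^++q^+$ now gives (12). It also gives (13), because
$$(\mu_\ell+2\rho)+(2\rho-\delta_\ell)=2(\mu_{\ell+1}+2\rho).$$
The integrals show that $H$, $V$, $P_\ell$ and $Q_\ell$ are convex, so the merging networks are feasible by (b). Finally, $\mu_L=0$ and
$$\sum_\ell2^\ell t_\ell^r=\int_0^{v^r}\mu\,d\theta=\sum_j\min\{x_j,v^r\},$$
so (14) holds. ■

The second lemma is a form of the classical majorization criterion [7][12]. We include a proof in our notation.

**Lemma 3** *For any $a\ge0$, we have $(x,W)\in Z(a)$ if and only if there are $\eta_1,\dots,\eta_n\in C$ with $x_j=a\cdot\eta_j$ and $W=\sum_j\eta_j$.*

**Proof:** Such vectors satisfy $\sum_{r\le i}a^r\eta_j^r\le\min\{x_j,A^i\}$, and (3) and (4) follow.

Conversely, let $(x,W)\in Z(a)$. Constraint (3) and the case $i=m$ of (4) imply $0\le x_j\le A^m$. Hence the set $Y$ of sums $\sum_j\eta_j$ with $\eta_j\in C$ and $a\cdot\eta_j=x_j$ is a nonempty polytope. By (3), $W=\sum_{r=0}^m\lambda^r\eta(r)$ for some $\lambda\ge0$ with $\sum_r\lambda^r=n$. In terms of $\lambda$, the constraints state that
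$$\sum_r\lambda^rA^r=\sum_jx_j,\qquad\sum_r\lambda^r\min\{A^r,A^i\}\le\sum_j\min\{x_j,A^i\}.$$

Take any $p\in\mathbb R^m$, and let $\varphi(t)=\min\{p\cdot\eta:\eta\in C,\ a\cdot\eta=t\}$. This function is convex and piecewise linear, with kinks only at the points $A^i$. It is therefore an affine function minus a nonnegative combination of the functions $\min\{t,A^i\}$. Consequently,
$$\min_{W'\in Y}p\cdot W'=\sum_j\varphi(x_j)\le\sum_r\lambda^r\varphi(A^r)\le\sum_r\lambda^r\,p\cdot\eta(r)=p\cdot W.$$
No hyperplane separates $W$ from $Y$, so $W\in Y$. ■

**Proof of Proposition 1: Size**

Each copy of (4) has the form (9), with the constant thresholds $A^m\ge\dots\ge A^1$. Lemma 2 applies with $m=2S$, and (6)–(8) add $O(n\log S)$ variables and constraints. ■

**Proof of Proposition 1: Integer Solutions**

Among the vectors $\zeta\in[0,1]^m$ with coordinate sum $\tau$, the unique minimizer of $\sum_ii\zeta^i$ is $\eta(\tau)$. If $\tau=2s-u\in[0,m]$, with $s$ an integer and $0\le u\le1$, the minimum is

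$$\sum_ii\,\eta^i(\tau)=s(2s+1-2u). \tag{17}$$

1\. Let $(x,W)\in X$ arise from the points $\eta(\tau_j)$ in segments $s_j$. Define $z$ and $u$ by (6), and put $w_{j\ell}=z_{j\ell}(2s_j+1-2u_j)$. The factor in parentheses lies in $[1,2S+1]$, so (7) holds. By (17), constraint (8) holds with equality. Since $b^S\tau_j-x_j=\bar a\cdot\eta(\tau_j)$, Lemma 3 gives (5).

2\. Conversely, consider an integer solution of the pooled model. By Lemma 3, there are $\eta_j,\bar\eta_j\in C$ with
$$x_j=a\cdot\eta_j,\qquad b^S\tau_j-x_j=\bar a\cdot\bar\eta_j,\qquad\sum_j\eta_j=\sum_j\bar\eta_j=W.$$
Define $\zeta_j^i=(a^i\eta_j^i+\bar a^i\bar\eta_j^i)/b^S$, a convex combination of $\eta_j^i$ and $\bar\eta_j^i$. Then $\zeta_j\in[0,1]^m$ has coordinate sum $\tau_j$, and $\sum_j\zeta_j=W$. In particular $0\le\tau_j\le m$, so by (6), $\eta(\tau_j)$ is an integer solution in segment $s_j$.

Since $z$ is binary, (7) implies $w_{j\ell}\le z_{j\ell}(2s_j+1-2u_j)$. Thus (8) and (17) give
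$$\sum_j\sum_ii\,\zeta_j^i\le\sum_j\sum_ii\,\eta^i(\tau_j).$$
Uniqueness of the minimizer forces $\zeta_j=\eta(\tau_j)$ for every $j$.

3\. Let $\hat\eta_j$ take its even coordinates from $\eta_j$ and its odd coordinates from $\zeta_j$. Then $a\cdot\hat\eta_j=x_j$ and $\sum_j\hat\eta_j=W$. For even $i\ne2s_j$, we have $\zeta_j^i\in\{0,1\}$ and $a^i>0$, which forces $\eta_j^i=\zeta_j^i$. So $\hat\eta_j$ differs from $\eta(\tau_j)$ at most in coordinate $2s_j$, and it is also an integer solution in segment $s_j$. Hence $(x,W)\in X$. ■

**Proof of Proposition 1: LP Relaxation**

The projection of the relaxation is convex and contains $X$. By (5), it lies in $Z(a)$, which equals $\operatorname{conv}X$ by Lemma 3. ■

The pooled and incremental relaxations thus have the same projection on $(x,W)$, and both have objective $e\cdot W$. Together with the results of [8], this gives the following.

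**Corollary 4** *Every solution of the pooled LP relaxation translates into a solution of the incremental, multiple choice or convex combination relaxation with the same loads and total cost, and conversely. In particular, the pooled relaxation approximates $G$ by its lower convex envelope.*

Rescaling individual loads, or adding an individual linear cost to each, does not change the size. If the terms of (1) have positive integer multipliers below $2^B$, one pooled model for each binary digit gives the envelope, with a factor $B$ in size.

So far the thresholds in Lemma 2 have been constants. The next result uses variable thresholds.

**Proposition 5** *If the demands $d_k$ are positive integers below $2^B$, then (16) can be replaced by a linear system of size $O(B(K\log S+S\log^2S))$ without changing the feasible values of the variables in (15), either in the integer model or in its LP relaxation.*

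**Proof:** Consider a solution of the relaxation of (15). Let $v^s=\sum_{r\ge s}y^r$ and $\psi(v)=\sum_k\min\{x_k,d_kv\}$. We claim that (16) is solvable if and only if

$$\sum_{r\ge s}x^r\le\psi(v^s),\qquad s=1,\dots,S. \tag{18}$$

System (16) is a capacitated transportation problem. By the max-flow min-cut theorem, it is solvable if and only if $\sum_{s\in R}x^s\le\psi(\sum_{s\in R}y^s)$ for every set $R$ of segments. So (18) is necessary.

For sufficiency, discard the segments with $y^s=0$, which also have $x^s=0$. The remaining ratios $x^s/y^s\in[b^{s-1},b^s]$ are nondecreasing in $s$. The greedy solution of the continuous knapsack problem therefore gives $\sum_{s\in R}x^s\le\Gamma(\sum_{s\in R}y^s)$, where $\Gamma$ linearly interpolates the origin and the points $(v^s,\sum_{r\ge s}x^r)$. By (18), the concave function $\psi$ is at least $\Gamma$ at these points, and hence between them. This proves the claim.

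Let $J_\ell$ be the set of commodities whose demand has binary digit $\ell$ equal to one. Then
$$\psi(v^s)=\sum_{\ell<B}2^\ell\sum_{k\in J_\ell}\min\{x_k/d_k,v^s\}.$$
Since $v^1\ge\dots\ge v^S\ge0$, at most $B$ threshold systems express (18). ■

Proposition 5 applies arc by arc, so different arcs may have different costs.

## 4 Lower Bounds on the Size of a Model

We first show that the pooled model has optimal order when there are many loads. The bound allows constraints that depend on the costs, and assumes nothing about the LP relaxation. Its proof combines the face counting of Goemans [13] with the midpoint argument of Lubin, Vielma and Zadik [17].

**Proposition 6** *Suppose that $g$ has $S$ maximal segments.*

*(a) Every mixed-binary model of $G$ with $p$ binary variables and $q$ inequalities has $p+q\ge\frac n2\log S$.*

*(b) If $g$ is concave and $f^1>0$, every model of $G$ has at least $n\log(S+1)$ integer variables, binary or general.*

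**Proof:** (a) Call a positive breakpoint a *corner* if it is $b^S$, a point of discontinuity, or a point where the slope increases. At a corner $b<b^S$, we have $g(b-\delta)+g(b+\delta)>2g(b)$ for all small $\delta\ne0$. Let $D$ be the number of corners.

Suppose first that $D\ge\sqrt S$. For each of the $D^n$ load vectors made of corners, choose an optimal solution, and record its binary values and its tight inequalities. Suppose that solutions $\omega,\omega'$ with loads $x\ne x'$ have the same record. Then both points $\omega\pm\epsilon(\omega'-\omega)$ are feasible for small $\epsilon>0$. So both vectors $x\pm\epsilon(x'-x)$ lie in $[0,b^S]^n$, and their average cost is at most $G(x)$. The first fact implies that $x_j<b^S$ whenever $x_j\ne x_j'$. The second then contradicts the strict inequality at corners. Hence $2^{p+q}\ge D^n\ge S^{n/2}$.

Suppose instead that $D<\sqrt S$. The corners divide the segments into $D$ runs, and one run has more than $\sqrt S$ segments. In its interior, $g$ is continuous with strictly decreasing slopes. Any two distinct load vectors made of midpoints of these segments satisfy

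$$G\Big(\frac{x+x'}2\Big)>\frac{G(x)+G(x')}2. \tag{19}$$

Their optimal solutions must have different binary values, since otherwise the average of the two solutions would be feasible. Hence $2^p\ge S^{n/2}$.

(b) Now (19) holds for any two of the $(S+1)^n$ load vectors whose entries are zero or midpoints of segments. The integer parts of their optimal solutions must differ modulo 2, for the same reason. ■

**Corollary 7** *For every cost with $S$ maximal segments and every $n\ge S\log S$, the smallest mixed-binary model of $G$ has size $\Theta(n\log S)$, whether or not its relaxation must give the lower convex envelope. When $S+1$ is a power of two, no cost-independent model has fewer integer variables than the pooled model.*

The first statement needs the restriction to binary variables, since one general integer variable per load models a uniform staircase.

Face counting also shows that Proposition 5 has the best possible order for unit demands and $K\ge S\log S$. Suppose that $S$ divides $K$ and $b^s=sK/S$. For a chain of commodity sets $J_1\subset\dots\subset J_S$ with $|J_s|=b^s$, consider the face of the projected relaxation on which the valid inequalities
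$$\sum_{k\in J_s}x_k\le\sum_{r\le s}x^r+b^s\sum_{r>s}y^r,\qquad s=1,\dots,S,$$
are tight. The integer solution that sends a set $J$ of $b^s$ commodities in segment $s$ lies on this face exactly when $J=J_s$. Distinct chains therefore give distinct faces, and there are at least $(S!)^{K/S}\ge S^{K/2}$ chains. A projection of a system with $q$ inequalities has at most $2^q$ nonempty faces, so $q\ge\frac K2\log S$.

We next ask how much more a small relaxation can retain. The pooled relaxation is exact with respect to $W$ and one number per load, namely $x_j$. We show that a second number per load brings the size back to order $nS$.

For an affine function $h$ on $\mathbb R^m$, let $X^h$ be the set of triples $(x,\sigma,W)$ that arise from integer solutions $\eta_1,\dots,\eta_n$, with $\sigma_j=h(\eta_j)$. If $h$ is an affine function of the load $a\cdot\eta$, Proposition 1 describes $\operatorname{conv}X^h$ in size $O(n\log S+S\log^2S)$.

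**Proposition 8** *If $h$ is not an affine function of the load, every linear system that projects onto $\operatorname{conv}X^h$ has $\Omega(nS)$ inequalities.*

**Proof:** We construct a fooling set, following the method of Yannakakis [24]. Consider the planar points $\pi^i=(a\cdot\eta(i),h(\eta(i)))$, for $i=0,\dots,m$. Suppose that there are indices $o,i_1,\dots,i_D$ such that the vectors $\pi^{i_r}-\pi^o$ have distinct directions and lie strictly on one side of a line through the origin. We show that $nD$ inequalities are needed, and then that we can take $D=\Omega(S)$.

1\. Order these vectors by angle. Rotating a line about $\pi^o$ gives affine functions $\varphi_1,\dots,\varphi_D$ on the plane with
$$\varphi_r(\pi^o)=0,\qquad\varphi_r(\pi^{i_{r'}})<0\ \text{ for }r'\le r,\qquad\varphi_r(\pi^{i_{r'}})\ge0\ \text{ for }r'>r.$$
Since $C$ is a simplex, there is an affine function $\gamma_r$ on $\mathbb R^m$ with $\gamma_r(\eta(i))=\varphi_r(\pi^i)^+$ for all $i$. Define
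$$\Phi_{jr}(x,\sigma,W)=n\gamma_r(W/n)-\varphi_r(x_j,\sigma_j).$$
On $X^h$, the first term equals $\sum_{j'}\gamma_r(\eta_{j'})$. The inequalities $\gamma_r(\eta)\ge0$ and $\gamma_r(\eta)\ge\varphi_r(a\cdot\eta,h(\eta))$ hold at the extreme points of $C$, and hence on $C$. Therefore $\Phi_{jr}\ge0$ on $\operatorname{conv}X^h$, with equality when all loads are at $\eta(o)$.

2\. Let $\omega_{jr}\in X^h$ place load $j$ at $\eta(i_r)$ and all other loads at $\eta(o)$. Then
$$\Phi_{jr}(\omega_{j'r'})=\begin{cases}\big(-\varphi_r(\pi^{i_{r'}})\big)^+&\text{if }j=j',\\[2pt] \varphi_r(\pi^{i_{r'}})^+&\text{if }j\ne j'.\end{cases}$$
This value is positive if $(j,r)=(j',r')$. It is zero if $j=j'$ and $r'>r$, and also if $j\ne j'$ and $r'\le r$. Hence, for any two distinct pairs,

$$\Phi_{jr}(\omega_{j'r'})\,\Phi_{j'r'}(\omega_{jr})=0. \tag{20}$$

3\. Lift each $\omega_{jr}$ to a solution of the given system. The minimum of $\Phi_{jr}$ over the system is zero. By LP duality, $\Phi_{jr}$ therefore equals a nonnegative combination of the slacks of the inequalities at every solution. Assign to $(j,r)$ an inequality that has a positive multiplier in this combination and positive slack at the lift of $\omega_{jr}$. If two pairs received the same inequality, both factors in (20) would be positive. So the system has at least $nD$ inequalities.

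4\. The points $\pi^i$ have $S+1$ distinct first coordinates. They are not collinear, since otherwise $h$ would be an affine function of the load. Beck [5] and Szemerédi and Trotter [20] proved that there is an absolute constant $c>0$ with the following property: among any $N$ non-collinear points in the plane, some point lies on at least $cN$ of the lines that they determine. Take this point as $\pi^o$, and choose one other point on each of these lines. A line through $\pi^o$ that avoids the chosen points has at least half of them on one side. Thus we can take $D\ge c(S+1)/2$. ■

In two cases of interest, we can find $D$ directly. We say that a cost-independent model *records* $h$ if its integer solutions project onto $X^h$. A model is *locally ideal* if its LP relaxation is the convex hull of its integer solutions. The three models in [8] have this property [18][22].

**Corollary 9**

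*(a) Suppose that a cost-independent model records the indicator $y^1$, so that the objective $e\cdot W+\sum_jF_j\sigma_j$ adds a fixed charge $F_j$ to load $j$. If its relaxation gives the lower convex envelope for all costs with the given breakpoints and all $F\ge0$, then it has at least $n(S+1)$ inequalities.*

*(b) A locally ideal cost-independent model that records a nonconstant 0-1 function of the segment has at least $n(S+1)/2$ inequalities.*

**Proof:** (a) Take $\pi^o=(0,0)$ and the $S+1$ points $(b^{r-1},1)$, for $r=1,\dots,S+1$. Let $\varphi_r(x,\sigma)=x-b^r\sigma$, where we set $b^{S+1}=b^S+1$. Then $\Phi_{jr}+x_j$ is the objective for the shared cost $g(x)=(x-b^r)^+$, with a fixed charge $b^r$ on load $j$ alone. This total cost is at least $x_j$, and so is its lower convex envelope. Hence $\Phi_{jr}\ge0$ on the relaxation. Its projection also contains $X^h$, and steps 2 and 3 use nothing more.

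(b) A function of the segment is affine in $y^1,\dots,y^S$. The points $\pi^i$ lie on two horizontal lines, and both lines are occupied. One of them contains at least $(S+1)/2$ distinct points. Take $\pi^o$ on the other. ■

The incremental relaxation (2) has $n(2S+1)$ inequalities, so it is within a factor of two of the bound in (a), and within a factor of four of the bound in (b). The proof of Proposition 1 shows that the pooled model records the parity of the segment through $z_{j0}$. Making it locally ideal by adding valid inequalities and continuous variables therefore requires at least $n(S+1)/2$ inequalities in total.

## 5 Conclusion

When $n\ge S\log S$ loads share a cost with $S$ maximal segments, a mixed-binary model can match the textbook relaxations with size $O(\log S)$ per load, and no valid mixed-binary model has smaller order. Among cost-independent models, the textbook size becomes necessary if the envelope must also be obtained under individual fixed charges, or if a common binary encoding of the segments must be locally ideal.

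These results concern size and LP bounds, and we make no claim about solution times. The sorting networks of [1] have very large constants. Batcher's sorting networks [3], applied to blocks of $m$ loads, give an elementary version of the pooled model of size $O((n+S)\log^2S)$. We have not determined the smallest size for $n<S\log S$, or the smallest size of a locally ideal model whose constraints may depend on the costs.
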